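# One Semantic Centroid per Category Suffices: Universality of Centroid Classifiers in Regularized Word Mover's Distance Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centroid classifier under the regularized word mover's distance (RWMD) compares a text with one centroid per category, where a nearest neighbor classifier compares it with the whole training corpus. In Euclidean space this compression leaves only linear decision boundaries. We prove that in RWMD space it loses no expressive power. For the Euclidean word cost, every embedding dimension $d\ge2$, every fixed regularization parameter and every distribution of labeled documents, one centroid per category comes arbitrarily close to the Bayes error. Documents may have arbitrary lengths, weights and word embeddings. For the cosine cost we determine the attainable decision functions exactly: they are linear in the mean embedding and arbitrary in the centered document. The entropic regularizer is essential for this, since without it the best centroids can be at chance level. The proofs rest on a density theorem for random meromorphic functions.

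**CCS CONCEPTS:** • Theory of computation → Machine learning theory; • Information systems → Clustering and classification.

**KEYWORDS:** Regularized Word Mover's Distance; Semantic Centroid; Universal Approximation; Bayes Consistency

## 1 INTRODUCTION

Short texts on the same subject often have no word in common. The word mover's distance (WMD) [10] compares them by transporting the embedded words of one text onto those of the other. It works well with the $K$ nearest neighbor (KNN) rule, but prediction then involves the whole training set. Li, Ouyang and Li [11] therefore proposed RWMD-CC, which learns one centroid per category and assigns a text to the closest centroid under the regularized WMD. In their experiments it matched or exceeded the accuracy of WMD-based KNN in most cases.

This raises a basic question: *what is lost when a whole category is replaced by a single centroid?* The risk bound of [11] compares the learned centroids with the best centroids, but does not say how good the best centroids are. Euclidean intuition suggests a severe loss, since a category made of several unrelated topics need not fit into one convex cell.

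We show that this intuition fails in RWMD space. If centroids may use any finite set of points of the embedding space, then under the Euclidean cost they reproduce every measurable classifier, KNN included, outside an event of arbitrarily small probability. Table 1 summarizes the results.

**Table 1: What one centroid per category can express.**

| Distance | Decision functions |
|---|---|
| Squared distance between mean embeddings | Affine in the mean |
| Exact WMD, cosine cost | Can be at chance level on a task that RWMD solves perfectly |
| RWMD, cosine cost | Linear in the mean plus arbitrary in the centered document |
| RWMD, Euclidean cost | All measurable functions |

Our centroids are small perturbations of a common base, so the classifier is approximately linear in the first variation of the RWMD. The difficulty is that no nonlinear output layer is available. The first variation is a function of one point of $\mathbb R^d$, while a document has arbitrarily many parameters. We find the required nonlinearity at the complex poles of this function.

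The paper makes three contributions.

- We determine the closure, in probability, of the RWMD centroid classifiers for both standard word costs, and obtain a Bayes consistent learning rule.
- We prove that the values of a random meromorphic function span a dense space of random variables whenever a hypersurface of simple poles identifies the function.
- We show that entropic regularization, introduced for speed, can reduce the best centroid error from almost $1/2$ to zero.

## 2 PRELIMINARIES

### 2.1 Documents and Word Mover's Distance

We consider two embedding spaces $E$ with costs $c$:

- **Euclidean setting** [10]: $E=\mathbb R^d$, $d\ge2$, and $c(x,y)=\|x-y\|$.
- **Cosine setting** [11]: $E=\mathbb S^{d-1}$, $d\ge3$, and $c(x,y)=1-x\cdot y$.

A *document* is a probability measure $\mu=\sum_{i=1}^k a_i\delta_{x_i}$ with distinct $x_i\in E$ and $a_i>0$. The length $k$ is arbitrary and no vocabulary is fixed. Importance weights, as used in [11], can be absorbed into the $a_i$. Listing the atoms lexicographically makes the set $\mathcal D$ of documents a standard Borel space. The *mean* of $\mu$ is $\bar\mu=\sum_i a_ix_i$, and its *shape* is $\mu^\circ=\sum_i a_i\delta_{x_i-\bar\mu}$.

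For $\theta=\sum_j b_j\delta_{y_j}\in\mathcal D$, put $C_{ij}=c(x_i,y_j)$. The WMD $W(\mu,\theta)$ is the minimum of $\langle\gamma,C\rangle$ over the couplings $\gamma$ of $a$ and $b$.

### 2.2 Regularized Word Mover's Distance

Fix $\lambda\in(0,\infty)$. As in [5, 11], the RWMD is $W^\lambda(\mu,\theta)=\langle\gamma^*,C\rangle$, where the coupling $\gamma^*$ minimizes $\langle\gamma,C\rangle-H(\gamma)/\lambda$ and $H$ is the entropy. By Sinkhorn's theorem [5, 18],

$$
\gamma^*_{ij}=b_j\,p_i(y_j),\qquad p_i(y)=\frac{\nu_ie^{-\lambda c(x_i,y)}}{\sum_{i'}\nu_{i'}e^{-\lambda c(x_{i'},y)}},\tag{1}
$$

where the *scaling* $\nu$, normalized by $\nu_1=1$, is the unique positive solution of

$$
\sum_j b_j\,p_i(y_j)=a_i,\qquad i=1,\dots,k.\tag{2}
$$

Thus, given $\theta$, the atoms and the scaling determine the document.

The Jacobian of equations $2,\dots,k$ in the variables $\psi=(\log\nu_i)_{i\ge2}$ is

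$$
A=\Big(\sum_j b_j\big[p_i(y_j)\mathbf 1_{i=i'}-p_i(y_j)p_{i'}(y_j)\big]\Big)_{i,i'\ge2}.
$$

It is positive definite because all $p_i$ are positive. Hence $\nu$ and $W^\lambda$ are smooth in the weights and continuous in the atoms.

## 3 UNIVERSALITY OF RWMD-BASED CENTROID CLASSIFIERS

This section states the results and describes the construction. The proofs are in the appendices.

### 3.1 Formulation

Let $(\mu,Y)$ have an arbitrary distribution $P$ on $\mathcal D\times\{1,\dots,L\}$. A centroid classifier is a tuple $\theta=(\theta_1,\dots,\theta_L)\in\mathcal D^L$. Counting ties as mistakes, its error is

$$
\operatorname{err}(\theta)=P\Big(W^\lambda(\mu,\theta_Y)\ge\min_{l\ne Y}W^\lambda(\mu,\theta_l)\Big).
$$

The Bayes error is the smallest error of any Borel classifier.

In the Euclidean setting, let $\mathcal G$ be the space of all real Borel functions on $\mathcal D$. In the cosine setting, let

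$$
\mathcal G=\big\{\mu\mapsto v\cdot\bar\mu+g(\mu^\circ):\ v\in\mathbb R^d,\ g\text{ Borel},\ g(\delta_0)=0\big\}.
$$

### 3.2 Approximation Error

**Theorem 3.1.** *Consider either setting, any $\lambda\in(0,\infty)$ and any $P$. For all $h_1,\dots,h_L\in\mathcal G$ and $\varepsilon>0$, there are centroids $\theta_1,\dots,\theta_L$ with a common finite support and a number $t>0$ such that, with probability greater than $1-\varepsilon$,*

$$
\Big|\,t\big(W^\lambda(\mu,\theta_l)-W^\lambda(\mu,\theta_{l'})\big)-\big(h_l(\mu)-h_{l'}(\mu)\big)\Big|\le\varepsilon\quad\text{for all }l,l'.
$$

*Conversely, every limit in probability of functions $t\,(W^\lambda(\cdot,\theta)-W^\lambda(\cdot,\theta'))$ agrees almost surely with a member of $\mathcal G$.*

Call $P$ *translation-free* if its documents lie in a Borel set containing no one-word document and no two distinct translates of one document.

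**Corollary 3.2.** *Assume the Euclidean setting, or the cosine setting with $P$ translation-free. For every Borel classifier and $\varepsilon>0$, some centroid classifier agrees with it, without ties, with probability greater than $1-\varepsilon$. In particular, $\inf_\theta\operatorname{err}(\theta)$ is the Bayes error.*

The cosine hypothesis holds in two natural situations. The first is that every document has at least two distinct words, taken from a countable vocabulary whose differences $x-x'$, $x\ne x'$, are all distinct. This is true of almost every embedding of a finite vocabulary. The second is that the words of every document affinely span $\mathbb R^d$, so that no nonzero translate of it lies on the sphere.

### 3.3 Construction of the Centroids

Fix a *base* $\theta_0\in\mathcal D$. From now on, $\nu$ and $p_i$ refer to the pair $(\mu,\theta_0)$. The following lemma is an implicit differentiation of the kind carried out in [12].

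**Lemma 3.3.** *There are real numbers $\kappa_i$, depending on $\mu$ in a Borel way, such that the function*

$$
\Phi_\mu(y)=\frac{\sum_i\nu_i\big(c(x_i,y)-\kappa_i\big)e^{-\lambda c(x_i,y)}}{\sum_i\nu_ie^{-\lambda c(x_i,y)}}\tag{3}
$$

*satisfies, for every $\sigma\in\mathcal D$,*

$$
\frac{d}{ds}\Big|_{s=0^+}W^\lambda\big(\mu,(1-s)\theta_0+s\sigma\big)=\int\Phi_\mu\,d(\sigma-\theta_0).
$$

Let $\tau_1,\dots,\tau_L$ be finitely supported signed measures of total mass zero. Take $\sigma\in\mathcal D$ charging all their atoms, and $\eta>0$ so small that each $\sigma+\eta\tau_l$ has positive weights. The centroids

$$
\theta_l=(1-s)\theta_0+s(\sigma+\eta\tau_l)
$$

then satisfy, for every document,

$$
\lim_{s\downarrow0}\frac{W^\lambda(\mu,\theta_l)-W^\lambda(\mu,\theta_{l'})}{s\eta}=\int\Phi_\mu\,d\tau_l-\int\Phi_\mu\,d\tau_{l'}.\tag{4}
$$

Fix $y_*\in E$. By (4), it remains to choose $\theta_0$ and approximate the members of $\mathcal G$ by linear combinations of the *features*

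$$
\mu\mapsto\Phi_\mu(y)-\Phi_\mu(y_*),\qquad y\in E.\tag{5}
$$

### 3.4 Density from Poles

The denominator in (3) is positive for real $y$, but can vanish for complex $y$. We exploit these zeros through a general theorem.

Let $(\Omega,P)$ be a standard Borel probability space. Let $M$ be a connected complex manifold of dimension $n\ge2$, and let $U\subset M$ correspond, in some chart, to a nonempty open subset of $\mathbb R^n$. Consider

$$
f_\omega=N_\omega/F_\omega,
$$

where $N_\omega,F_\omega$ are holomorphic on $M$, their values are Borel in $\omega$, and $F_\omega$ has no zero on $U$.

**Definition 3.4.** A *sheet* of $\omega$ is a nonempty connected complex submanifold $Z\subset M$ of dimension $n-1$, not necessarily closed, on which $F_\omega$ vanishes. It is a *private pole* if none of the following vanishes at every point of $Z$: the numerator $N_\omega$, the differential $dF_\omega$ on $M$, and the functions $F_{\omega'}$ with $\omega'\ne\omega$.

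**Theorem 3.5.** *Suppose that every point of a Borel set $\Omega_0\subset\Omega$ has a private pole. Then every measurable function vanishing outside $\Omega_0$ is a limit in probability of finite linear combinations of the functions $\omega\mapsto f_\omega(y)$, $y\in U$.*

The proof has three stages. A fixed generic path almost surely avoids the poles, so real values of $f_\omega$ yield its residues. Differentiating piecewise polynomial functions of the pole locations then yields arbitrary functions of the Taylor series of a sheet. Finally, the Taylor series of a private pole determines $\omega$.

### 3.5 Generalization Error

As in [11], it is enough to learn weights on a given list of points. Fix a dense sequence of distinct points $z_1,z_2,\dots$ in $E$. Let $\Theta_V$ consist of the classifiers whose centroids are supported on $z_1,\dots,z_V$, with weights that are multiples of $1/V$. Given $D$ independent labeled documents, let $\hat\theta_D$ minimize the number of training mistakes over $\Theta_{V_D}$.

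**Theorem 3.6.** *If $V_D\to\infty$ and $V_D/D\to0$, then $\operatorname{err}(\hat\theta_D)\to\inf_\theta\operatorname{err}(\theta)$ almost surely. The rule is therefore strongly Bayes consistent for every $P$ in the Euclidean setting, and for every translation-free $P$ in the cosine setting.*

**Remark.** The number of centroids, the dimension and $\lambda$ all stay fixed. Only the support of the centroids grows, and it may contain points that are not words of the corpus. For general $P$ we give no bound on its size or on the margin. We also do not claim that the hypothesis-margin objective of [11] selects these centroids.

## 4 RELATED WORK

### 4.1 Classification with Transport Distances

Existing universality results use many prototypes or a nonlinear output map. Ponnoprat [14] studies the consistency of Wasserstein KNN and proves it, for example, for measures on a finite vocabulary. Hanneke et al. [7] give a consistent prototype rule in every separable metric space, with no fixed bound on the number of prototypes. Distances to many templates serve as features in [15], and as inputs to a universal neural model in [4].

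The closest works use one reference measure. Bachoc et al. [3] represent a measure by its Sinkhorn potential and prove that a Gaussian kernel on these potentials is universal. In contrast, a centroid classifier has only the linear operation (4). Moosmüller and Cloninger [13] obtain linear separability after a transport embedding, for classes generated by perturbed shifts and scalings of a template. Theorem 3.1 makes no such assumption on the categories. To our knowledge, it is the first universality theorem for one RWMD prototype per category.

### 4.2 Analytic Tools

Our continuation argument is a probabilistic form of the re-expansion used in Runge's theorem. Prescribing derivatives by piecewise polynomials on a fine grid is in the spirit of Alberti's Lusin theorem [1]. Falconer's sets with prescribed projections [6] suggested that approximation in measure could avoid the constraints of uniform approximation. To identify documents from poles, we use Ax's theorem [2] and Ritt's idea of factoring exponential sums as polynomials [16].

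## 5 COMPARISON WITH THE EXACT WMD

In the risk bound of [11], regularization contributes an error term that disappears as $\lambda\to\infty$. For expressive power, its effect can be the opposite.

**Proposition 5.1.** *In the cosine setting, for every $\varepsilon>0$ there is a binary task on finitely many two-word documents with the following properties. Every centroid classifier under the exact WMD has error at least $1/2-\varepsilon$. For every finite $\lambda$, some centroid classifier under $W^\lambda$ has error zero.*

*Proof.* Fix a unit vector $e$, distinct $s_1,\dots,s_D\in(0,1)$, and vectors $m_j\perp e$ with $\|m_j\|^2+s_j^2=1$. Take the uniform distribution on the documents

$$
\mu_j=\tfrac12\delta_{m_j+s_je}+\tfrac12\delta_{m_j-s_je}.
$$

Their shapes are distinct. By Corollary 3.2, every labeling is realized for every finite $\lambda$.

For the exact distance,

$$
W(\mu_j,\theta)=1-m_j\cdot\bar\theta-s_jw(\theta),
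$$

where $w(\theta)$ is the maximum of $\sum_y(\gamma_{+,y}-\gamma_{-,y})\,e\cdot y$ over couplings of $(\frac12,\frac12)$ with $\theta$. A difference of two distances is therefore linear in $m_j+s_je\in\mathbb R^d$. By Sauer's lemma, at most $(D+1)^d$ labelings arise when ties go to a fixed category.

For uniformly random labels, Hoeffding's inequality bounds the probability that any of these has error below $1/2-\varepsilon$ by $(D+1)^de^{-2\varepsilon^2D}$. This is less than one for large $D$. ∎

## 6 CONCLUSION

Under the RWMD with Euclidean cost, one centroid per category approximates every classifier on finite documents. Under the cosine cost, the only restriction is linearity along translations. Our results leave open quantitative bounds on the centroids, measures with infinite support, and the exact WMD with Euclidean cost.

## A PROOF OF THE DENSITY THEOREM

Let $\mathcal H$ be the closure, for convergence in probability, of the complex span of the variables $f_\omega(y)$, $y\in U$. It is closed under almost sure limits. Below, "a.s." refers to $P$ and "a.e." to Lebesgue measure.

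We use three facts about standard Borel spaces [9, 15.1, 18.10, 21.10]. A Borel injection has a Borel image and a Borel inverse. A Borel set with countable sections admits a Borel enumeration of those sections. Coanalytic sets are universally measurable.

**Lemma A.1.** *Let $M_0$ be the set of $y\in M$ such that $F_\omega(y)\ne0$ a.s. and all derivatives of $f_\omega$ at $y$, including its value, belong to $\mathcal H$. Then a.e. point of $M$ lies in $M_0$.*

*Proof.* The definition is independent of the chart. Difference quotients in real directions show that $U\subset M_0$. Since $M$ is connected, it suffices to show that $M_0$ has full measure in any coordinate ball containing a point $y\in M_0$.

Fix $\omega$ with $F_\omega(y)\ne0$. The points $y'$ for which the segment $[y,y']$ meets $\{F_\omega=0\}$ lie in a cone over this zero set. The cone has real dimension at most $2n-1$, so it is null. By Fubini's theorem, for a.e. $y'$ the segment is a.s. free of zeros.

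Fix such a $y'$ and $\delta>0$. For small $\rho>0$, there is an event $\Omega'$ of probability at least $1-\delta$ on which $F_\omega$ has no zero in any polydisc of radius $\rho$ centered on the segment. Move from $y$ to $y'$ in finitely many steps shorter than $\rho$.

On $\Omega'$, each derivative at the next point is the sum of a Taylor series whose terms are deterministic multiples of derivatives at the current point. By induction, every derivative at $y'$ is a limit in probability on $\Omega'$ of members of $\mathcal H$. Since $\delta$ is arbitrary, $y'\in M_0$. ∎

A *window* is a chart onto a polydisc $Q\times B\subset\mathbb C\times\mathbb C^{n-1}$, with coordinates $(z,w)$. Call $w$ *regular for $\omega$* if $F_\omega(\cdot,w)\not\equiv0$ and, near each of its zeros, the set $\{F_\omega=0\}$ is a holomorphic graph $z=\zeta_j(\cdot)$.

For each $\omega$, a.e. $w$ is regular. Indeed, the singular part of the zero set has dimension at most $n-2$, and Sard's theorem applies to the projection of the smooth part.

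Regularity is a Borel condition on $(\omega,w)$. To see this, enumerate the zeros. At a zero of order $m$, the only candidate for $\zeta_j$ is the implicit function defined by $\partial_z^{m-1}F_\omega=0$. Regularity says that the lower $z$-derivatives vanish along it, which amounts to countably many equations in Taylor coefficients. Consequently a.e. $w$ is a.s. regular, and we consider only such $w$.

Identify the germ $\zeta_j$ with its sequence of derivatives at $w$, an element of $Q\times\mathbb C^{\mathbb N}$. Let $\operatorname{res}_j(w)$ be the residue of $f_\omega(\cdot,w)$ at $\zeta_j(w)$. Being a contour integral, it is locally holomorphic in $w$.

A *test function* is a Borel function $G$ on $Q\times\mathbb C^{\mathbb N}$ that vanishes when the first coordinate is outside some compact subset of $Q$. Define the random finite sum

$$
T(G,w)=\sum_j\operatorname{res}_j(w)\,G(\zeta_j).
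$$

**Lemma A.2.** *In every window, a.e. $w$ has the property that $T(G,w)\in\mathcal H$ for all test functions $G$.*

*Proof.* Fix $w$ and a disc $Q'\Subset Q$. The test functions supported over $Q'$ with $T(G,w)\in\mathcal H$ form a vector space closed under pointwise sequential limits. We may therefore pass from continuous compactly supported functions to Borel functions, and from finitely many coordinates to all coordinates.

List the derivatives of $\zeta_j$, starting with $\zeta_j$ itself, so that each later entry is a first partial derivative of an earlier one. We use induction on the number of entries on which $G$ depends. Each step discards a null set of $w$.

*One entry.* By Lemma A.1, for a.e. $w$ we have $(z,w)\in M_0$ for a.e. $z$. Fix such a $w$. By Fubini's theorem, a.e. horizontal or vertical line in $Q$ has two properties: a.e. point $z$ on it satisfies $(z,w)\in M_0$, and it a.s. contains no zero of $F_\omega(\cdot,w)$. For a rectangle $\Gamma\Subset Q$ bounded by such lines,

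$$
T(\mathbf 1_\Gamma,w)=\frac1{2\pi\mathrm i}\oint_{\partial\Gamma}f_\omega(z,w)\,dz.
$$

This is an a.s. limit of Riemann sums with deterministic nodes in $M_0$, so it belongs to $\mathcal H$. Step functions on these rectangles approximate every continuous compactly supported function on $Q$.

*Adding an entry.* Assume the claim for a finite list of entries, with values $J_j(w)$. Let the next entry be obtained by differentiating in the coordinate direction $e$. For a.e. $w$, the induction hypothesis holds at $w+te$ for a.e. small real $t$. Fix such a $w$, and regard $J_j(t)=J_j(w+te)$ as a curve in a real Euclidean space.

Take a continuous compactly supported function $a(J)$, a real vector $v$ and an integer $m\ge0$. Choose a grid of cubes of side $\eta$ whose walls a.s. contain none of the points $J_j(0)$. Almost every translate of the standard grid has this property. Write $[J]$ for the center of the cube containing $J$, and set

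$$
G_\eta(J)=a([J])\,\frac{\langle v,J-[J]\rangle^m}{m!}.
$$

For all small $\eta$, these are test functions supported over one compact subset of $Q$.

Almost surely, for $t$ near zero, the zeros in that compact set lie on finitely many of the graphs $\zeta_j$, and each corresponding $J_j(t)$ stays in its cube. Hence $T(G_\eta,w+te)$ agrees near $t=0$ with the smooth function

$$
\sum_j\operatorname{res}_j(w+te)\,a([J_j(0)])\,\frac{\langle v,J_j(t)-[J_j(0)]\rangle^m}{m!}.
$$

Its $m$-th derivative at zero is $m!$ times an a.s. limit of divided differences. We take their nodes to be deterministic points where the induction hypothesis holds, so the derivative belongs to $\mathcal H$.

By the product rule, this derivative equals

$$
\sum_j\operatorname{res}_j(w)\,a([J_j(0)])\,\langle v,J_j'(0)\rangle^m+O(\eta),
$$

because every other term retains a factor $\langle v,J_j(0)-[J_j(0)]\rangle$. The implied constant may depend on $\omega$, but not on $\eta$. Letting $\eta\to0$ along a sequence gives

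$$
\sum_j\operatorname{res}_j(w)\,a(J_j(0))\,\langle v,J_j'(0)\rangle^m\in\mathcal H.
$$

Powers of linear forms span all polynomials. By the Weierstrass theorem, the same conclusion holds for every continuous compactly supported function of $(J,J')$, and then for all test functions of $(J,J')$. The next entry is a coordinate of $J'$, which completes the induction. ∎

**Proof of Theorem 3.5.** Cover $M$ by countably many windows, and include all permutations of their coordinates. In each window choose a countable dense set of points $w$ satisfying Lemma A.2.

For a chosen window, a chosen $w$ and a rational disc $Q'\Subset Q$, let $S$ be the set of $\omega$ with these properties:

- $F_\omega(\cdot,w)$ has exactly one zero in $Q'$, and it is simple;
- the residue $r(\omega)$ there is nonzero;
- no $F_{\omega'}$ with $\omega'\ne\omega$ vanishes on the graph of the corresponding germ $\zeta_\omega$.

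These countably many sets cover $\Omega_0$. Indeed, a private pole has an open piece on which $N_\omega\ne0$ and, in some window, $\partial_zF_\omega\ne0$. This piece is locally a graph and passes over a chosen $w$. By the identity theorem, no other $F_{\omega'}$ vanishes on its germ.

Each $S$ is coanalytic, so it contains a Borel set $S'$ of the same probability. The map $\omega\mapsto\zeta_\omega$ is a Borel injection on $S'$. Given a Borel function $h$, we may therefore define a test function by

$$
G(\zeta_\omega)=h(\omega)/r(\omega)\quad(\omega\in S'),
$$

and $G=0$ elsewhere. The third property gives $T(G,w)=h\mathbf 1_{S'}$ a.s. Thus $\mathcal H$ contains every measurable function supported on $S$. Summing over a countable partition of $\Omega_0$ finishes the proof. ∎

## B POLES OF THE REGULARIZED DISTANCE

The dot product is extended bilinearly to $\mathbb C^d$. The complex sphere $\Sigma=\{u\in\mathbb C^d:u\cdot u=1\}$ is connected for $d\ge2$.

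### B.1 Exponential Sums

**Theorem B.1 (Ax [2]).** *Let $h_1,\dots,h_s$ be holomorphic germs that are linearly independent over $\mathbb Q$ modulo constants. Then*

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(h_1,\dots,h_s,e^{h_1},\dots,e^{h_s})\ge s+r,
$$

*where $r$ is the generic rank of their Jacobian.*

Let $\mathcal R$ be a finitely generated $\mathbb C$-algebra of holomorphic functions on $M$, of transcendence degree $n$, containing local coordinates at every point. For a sheet $Z$, let $K$ be the fraction field of $\mathcal R|_Z$. Its transcendence degree is $n-1$ or $n$. We call $Z$ *algebraic* or *transcendental* accordingly. In the second case the restriction $\mathcal R\to K$ is injective, because a quotient by a nonzero prime has smaller transcendence degree.

**Lemma B.2.**

*(a) Let $Z$ be transcendental, and let $h_1,\dots,h_s\in\mathcal R$ be $\mathbb Q$-independent modulo constants on $Z$. Let $I$ be the ideal of Laurent polynomials over $K$ that vanish at $(e^{h_1},\dots,e^{h_s})|_Z$. Then every irreducible element of $I$ generates $I$.*

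*(b) Let $Z$ be algebraic, and suppose $\sum_i\nu_ie^{g_i}=0$ on $Z$, with $g_i\in\mathcal R$ and $\nu_i>0$. Group together indices for which $g_i-g_j$ is constant on $Z$. Then the sum over each group vanishes, and each group contains a pair whose constant difference is not real.*

*Proof.* For either type of $Z$, take $h_1,\dots,h_s$ independent as in (a). Adjoin coordinates one at a time, each increasing the Jacobian rank on $Z$, until that rank is $n-1$. Independence is preserved. Apply Theorem B.1 and remove the extra exponentials to obtain

$$
\operatorname{trdeg}_{\mathbb C}K(e^{h_1},\dots,e^{h_s})\ge s+n-1.
$$

The prime ideal $I$ thus has height at most $\operatorname{trdeg}_{\mathbb C}K-(n-1)$. In the transcendental case this is one, and unique factorization gives (a).

In the algebraic case $I=0$. Choose the $h_j$ as a basis, modulo constants on $Z$, of the additive group generated by the $g_i$. Different groups of indices give different Laurent monomials, so their sums vanish separately. A group with only real differences would sum to a positive multiple of one exponential, which is impossible. ∎

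**Lemma B.3.** *Let $d\ge2$ and let $\xi_1,\dots,\xi_k\in\mathbb R^d$ be distinct. The functions $e^{\lambda\xi_i\cdot u}$ are linearly independent on $\mathbb S^{d-1}$. If $k\ge2$, every combination with positive coefficients has a zero on $\Sigma$.*

*Proof.* Choose orthonormal $e_1,e_2$ such that the projections of the $\xi_i$ to their span are distinct. For $q\in\mathbb C\setminus\{0\}$ put

$$
u(q)=\tfrac12(q+q^{-1})e_1+\tfrac1{2\mathrm i}(q-q^{-1})e_2\in\Sigma.
$$

This point is real for $|q|=1$, and $\lambda\xi_i\cdot u(q)=\alpha_iq+\bar\alpha_i/q$ with distinct $\alpha_i$.

The functions $e^{\alpha q}$ are linearly independent over the germs meromorphic at infinity: in a relation, a term with largest $|\alpha|$ would dominate along the ray through $\bar\alpha$. This proves the first assertion.

A combination without zeros can be written $q^me^{h(q)}$, with $m\in\mathbb Z$ and $h$ holomorphic for $q\ne0$. The bound $\operatorname{Re}h\le O(|q|+|q|^{-1})$ forces $h=\alpha q+\beta+\beta'/q$, by the Borel–Carathéodory inequality applied to the two halves of its Laurent series. For $k\ge2$ this contradicts the independence just shown. ∎

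### B.2 The Euclidean Cost

Fix any base $\theta_0$ and a radius $\rho>0$. Let $\Omega$ consist of the documents supported in $\{\|x\|\le\rho\}$. Using the Hermitian norm, define

$$
\widetilde M=\{(u,t)\in\Sigma\times\mathbb C:3\rho|t|\,\|u\|<1\},\qquad M=\widetilde M\setminus\{t=0\}.
$$

The manifold $M$ is connected, and $y=u/t$ gives local coordinates on it. For $\|x\|\le\rho$, the principal square root defines a holomorphic function without zeros,

$$
r_x=t^{-1}\sqrt{1-2t\,x\cdot u+t^2\|x\|^2},\qquad r_x^2=(y-x)\cdot(y-x).
$$

For real $u$ and $t>0$ it equals $\|y-x\|$. Let $U$ be a small open piece of this real set. Formula (3) extends to $M$ as $N_\mu/F_\mu$, where

$$
F_\mu=\sum_i\nu_ie^{-\lambda r_{x_i}},\qquad N_\mu=\sum_i\nu_i(r_{x_i}-\kappa_i)e^{-\lambda r_{x_i}}.
$$

**Proposition B.4.** *Every $\mu\in\Omega$ with at least two atoms has a private pole.*

*Proof.* The function $r_x-1/t$ extends holomorphically to $\widetilde M$, with value $-x\cdot u$ at $t=0$. Hence $e^{\lambda/t}F_\mu$ extends as well. By Lemma B.3, its restriction to $t=0$ has a zero but is not identically zero. Its zero hypersurface therefore meets $M$, so $\mu$ has a sheet $Z$.

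Suppose $F_{\mu'}$ also vanishes on $Z$, allowing $\mu'=\mu$. Let $X$ be the union of the two supports, and let $\mathcal R$ be generated by the coordinates of $y$ and by $r_x^{\pm1}$, $x\in X$.

*Transcendental case.* The functions $1$ and $r_x$, $x\in X$, are linearly independent on $M$. Indeed, a relation would continue analytically to the connected set $\mathbb R^d\setminus X$, and $\|y-x\|$ would be its only term that is not smooth at $x$. By injectivity, they are also independent on $Z$.

Apply Lemma B.2(a), with a variable $T_x$ for each $e^{-\lambda r_x}$. The linear form $\sum_i\nu_iT_{x_i}$ has at least two terms, so it is irreducible and generates $I$. Every linear form in $I$ is consequently a $K$-multiple of it. Thus $\mu'$ has the same atoms and scaling as $\mu$, and (2) gives $\mu'=\mu$.

If $N_\mu$ vanished on $Z$, the same reasoning would give $r_{x_1}-\kappa_1=r_{x_2}-\kappa_2$ there. If $dF_\mu$ vanished on $Z$, it would give $\nabla r_{x_1}=\nabla r_{x_2}$ there. Both are identities between members of $\mathcal R$, so they would hold on $M$, contradicting independence.

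*Algebraic case.* Call a pair $\{x,x'\}\subset X$ *focal* if $r_x-r_{x'}$ equals a nonreal constant $b$ on $Z$. We claim that there is at most one focal pair. Put

$$
o=\tfrac12(x+x'),\qquad v=\tfrac12(x'-x),\qquad\beta=\tfrac14b^2-\|v\|^2.
$$

Both $\beta$ and $\beta+\|v\|^2$ are nonzero. From $r_x^2-r_{x'}^2=4v\cdot(y-o)$ we get $r_x=b/2+2v\cdot(y-o)/b$ on $Z$. Squaring shows that $Z$ lies in the quadric

$$
(y-o)^\top(\beta\,\mathrm{Id}+vv^\top)^{-1}(y-o)=1.
$$

This quadric is irreducible because $d\ge2$. Therefore $Z$ determines it, and hence determines $o$ and the matrix $\beta\,\mathrm{Id}+vv^\top$.

Suppose $vv^\top-v'v'^\top=(\beta'-\beta)\mathrm{Id}$. Then $\beta'-\beta$ is real. Testing on a unit vector orthogonal to $v$ shows that it is at most zero, and testing on one orthogonal to $v'$ shows that it is at least zero. Hence $v'=\pm v$, proving the claim.

By Lemma B.2(b), the atoms of $\mu$ split into groups, each containing a focal pair. There is thus only one group. A third atom in it would form a focal pair with $x$ or with $x'$. So the support of $\mu$ is $\{x,x'\}$, and $\nu_{x'}/\nu_x=-e^{-\lambda b}$. The same holds for $\mu'$, whence $\mu'=\mu$.

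Finally, on $Z$,

$$
N_\mu=\nu_xe^{-\lambda r_x}(b-\kappa_x+\kappa_{x'}),\qquad dF_\mu=-\lambda\nu_xe^{-\lambda r_x}\,d(r_x-r_{x'}).
$$

The first expression is nonzero because $b$ is not real. If the second vanished, then $e=(y-x)/r_x=(y-x')/r_{x'}$ would satisfy $e\cdot e=1$ and $x'-x=be$. This gives $b^2=\|x'-x\|^2$, again a contradiction. ∎

### B.3 The Cosine Cost

Write $\xi_i=x_i-\bar\mu$, so that $c(x_i,y)=(1-\bar\mu\cdot y)-\xi_i\cdot y$. Adding a function of $y$ alone to the cost changes neither $p_i$ nor $\nu$. By the formula in the proof of Lemma 3.3, it does not change $\kappa$ either. These quantities therefore depend only on the shape $\omega=\mu^\circ$, and

$$
\Phi_\mu(y)=1-\bar\mu\cdot y+\frac{N_\omega(y)}{F_\omega(y)},\tag{6}
$$

where

$$
F_\omega=\sum_i\nu_ie^{\lambda\xi_i\cdot y},\qquad N_\omega=-\sum_i\nu_i(\xi_i\cdot y+\kappa_i)e^{\lambda\xi_i\cdot y}.
$$

Take $M=\Sigma$, let $U$ be a piece of the real sphere, and let $\mathcal R$ be the coordinate ring of $\Sigma$. All shapes lie in the Borel set of centered, finitely supported probability measures of diameter at most two with no three collinear atoms. We work on this set, using the cost $-\xi\cdot y$.

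Call a shape with $k\ge3$ atoms *generic* if the following conditions hold.

**(G1)** The Laurent polynomial $\Pi_\omega=\sum_i\nu_iT^{\xi_i-\xi_1}$ is irreducible in the group ring $\mathbb C[\Lambda]$, for every finitely generated group $\Lambda\subset\mathbb R^d$ containing its exponents.

**(G2)** If $i,j,i',j'$ are distinct and $\xi_{i'}-\xi_{j'}=s(\xi_i-\xi_j)$, then $\nu_{i'}/\nu_{j'}\ne(\nu_i/\nu_j)^s$.

**Lemma B.5.** *If document lengths are bounded by $k_0$, there is a base $\theta_0$ for which $P$-almost every shape with at least three atoms is generic.*

*Proof.* Fix the atoms. We first show that the nongeneric scalings form a null set. This is clear for (G2).

For (G1), the intersection of $\Lambda$ with the rational span of the exponents is a direct summand of $\Lambda$. Adjoining Laurent variables preserves irreducibility, so it suffices to consider the countably many $\Lambda$ inside that span. For each of them, the nonconstant monomials of $\Pi_\omega$ map a complex torus to $\mathbb C^{k-1}$. The image has dimension at least two, since the atoms are not collinear.

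Bertini's theorem [8, Theorem 6.3] states that for a morphism from a smooth irreducible complex variety with image of dimension at least two, the preimage of a general affine hyperplane is reduced and irreducible. Hence $\Pi_\omega$ is irreducible outside a proper algebraic set of scalings.

Genericity is a Borel condition. Indeed, (G1) depends on the atoms only through the integer relations among their differences, and for each $\Lambda$ it is a constructible condition on $\nu$.

Now draw $\theta_0=\sum_{j=1}^{k_0}b_j\delta_{y_j}$ with independent uniform points and independent uniform weights $b$ in the simplex. Fix a shape. By Lemma B.3 and analyticity, the matrix $(p_i(y_j))$ has rank $k$ for a.e. choice of points. Differentiating (2) gives

$$
A\,d\psi=-\Big(\sum_jp_i(y_j)\,db_j\Big)_{i\ge2},\qquad\sum_jdb_j=0.
$$

The columns $p(y_j)$ span $\mathbb R^k$ and each has coordinate sum one. Thus $b\mapsto\psi$ is a submersion, and preimages of null sets are null. Each fixed shape is therefore generic for a.e. base. Fubini's theorem gives the result. ∎

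Fix this base and discard the nongeneric shapes with $k\ge3$. Let $\Omega$ be the remaining set and $\Omega_0$ its set of generic shapes. For $m\ge1$, let $\Omega_m$ consist of the two-atom shapes with

$$
2\cdot3^{-m}<\|\xi_1-\xi_2\|\le2\cdot3^{1-m}.
$$

Together with $\{\delta_0\}$, these sets partition $\Omega$.

**Proposition B.6.** *For every $m\ge0$, each $\omega\in\Omega_m$ has a pole that is private within $\Omega\setminus\bigcup_{j<m}\Omega_j$.*

*Proof.* For real $v\ne0$ and nonreal $b$, put $Z(v,b)=\{y\in\Sigma:v\cdot y=b\}$. After a rotation, this is the quadric $y_2^2+\dots+y_d^2=1-b^2/\|v\|^2\ne0$ in a hyperplane. Since $d\ge3$, it is smooth and irreducible, and every open piece of it affinely spans that hyperplane. Hence $v'\cdot y$ is constant on such a piece only if $v'$ is a multiple of $v$.

*Generic shapes.* By Lemma B.3, $\omega\in\Omega_0$ has a sheet $Z$. Suppose it is algebraic. By Lemma B.2(b), it is an open piece of some $Z(\xi_i-\xi_j,b)$. Differences within every group are then parallel to $\xi_i-\xi_j$. No three atoms are collinear, so every group is a pair, and there are at least two groups.

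For a second pair with $\xi_{i'}-\xi_{j'}=s(\xi_i-\xi_j)$, vanishing of the group sums gives

$$
\nu_{j'}/\nu_{i'}=e^{\lambda s\operatorname{Re}b}=(\nu_j/\nu_i)^s.
$$

This contradicts (G2). Thus $Z$ is transcendental, and no nonzero linear form is constant on it.

Suppose $F_{\omega'}$ vanishes on $Z$. Then $\omega'$ has at least three atoms, since one exponential never vanishes and two would make a linear form constant. Let $\Lambda$ be generated by the exponents of $\Pi_\omega$ and $\Pi_{\omega'}$. Apply Lemma B.2(a) to the functions $\lambda\beta\cdot y$, with $\beta$ running over a basis of $\Lambda$.

Both polynomials lie in $I$. They are irreducible over $\mathbb C$, and remain so over $K$ because $\mathbb C$ is algebraically closed. Hence they differ by a scalar and a monomial. Their atom sets are translates and their scalings agree. By (2) and centering, $\omega'=\omega$.

Next, if $\sum_iq_i\nu_iT^{\xi_i-\xi_1}\in I$ with $q_i\in K$, then all $q_i$ are equal. This is because Newton polytopes add under multiplication, so the quotient by $\Pi_\omega$ is a scalar. Put $v=\xi_1-\xi_2$. Vanishing of $N_\omega$ on $Z$ would thus make $v\cdot y$ constant there. Vanishing of $dF_\omega$ would make the tangential gradient $v-(v\cdot y)y$ vanish on $Z$, and hence on $\Sigma$. Both are impossible.

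*Two-atom shapes.* Put $v=\xi_1-\xi_2$ and $b=(\log(\nu_2/\nu_1)+\mathrm i\pi)/\lambda$. Then $Z(v,b)$ is a sheet. On it, $N_\omega$ is a nonzero multiple of $b+\kappa_1-\kappa_2\ne0$. Also, $dF_\omega$ is a nonzero multiple of $d(v\cdot y)$, which vanishes only at the real points $\pm v/\|v\|$. These are not on the sheet.

Suppose another two-atom shape, with difference $v'$, vanishes on this sheet. Then $v'=sv$ for a real $s$, and $e^{\lambda sb}=-\nu_2'/\nu_1'$. So $s$ is an odd integer. If $\omega\in\Omega_m$ and $\omega'\in\Omega_{m'}$ with $m'\ge m$, then $|s|<3$. Hence $s=\pm1$, the atoms and scalings agree up to translation and relabeling, and $\omega'=\omega$. ∎

## C PROOFS OF THE CLASSIFICATION RESULTS

**Proof of Lemma 3.3.** By (1), the distance is the value of

$$
S(\psi,\theta)=\int\sum_ip_i(y)c(x_i,y)\,d\theta(y)
$$

at the solution of (2). Put $\tau=\sigma-\theta_0$. The implicit function theorem applies along $\theta_0+s\tau$ at $s=0$ and gives $\dot\psi=-A^{-1}(\int p_i\,d\tau)_{i\ge2}$. Set $\kappa_1=0$ and $(\kappa_i)_{i\ge2}=A^{-1}\nabla_\psi S$. Since $A$ is symmetric, the chain rule yields

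$$
\dot S=\int\sum_ip_i(y)\big(c(x_i,y)-\kappa_i\big)\,d\tau(y).\qquad∎
$$

**Proof of Theorem 3.1.** By (4), the first assertion reduces to approximation by the features (5). Complex coefficients may be replaced by their real parts. Subtracting the value at $y_*$ changes the numerator by a multiple of the denominator, so it preserves private poles. By conditioning on an event of probability close to one, we may assume that the document lengths and the norms of the atoms are bounded.

*Euclidean setting.* By Theorem 3.5 and Proposition B.4, the closed span of the features contains every function vanishing on one-word documents. It remains to prove density on the documents $\delta_x$, where the features are $\|x-y\|-\|x-y_*\|$.

Suppose a finite signed measure $\tau$ on the ball annihilates all these functions. Then $\int\|x-y\|\,d\tau(x)$ is constant in $y$. Letting $\|y\|\to\infty$ shows that $\tau$ has mass zero, so $\iint\|x-y\|\,d\tau\,d\tau=0$. For measures of mass zero, this double integral is a negative constant times

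$$
\int|\hat\tau(s)|^2\,\|s\|^{-d-1}\,ds
$$

by the energy identity [19]. Thus $\tau=0$. By the Hahn–Banach theorem, the features span a dense space of continuous functions on the ball, and hence a dense space in probability.

*Cosine setting.* Choose the base from Lemma B.5. Enlarge $\Omega$ by $d$ extra points, each of positive probability, carrying the functions $f(y)=(y-y_*)\cdot e_j$ with denominator one. Here $e_1,\dots,e_d$ is the standard basis. These points do not affect privacy.

Apply Theorem 3.5 successively to $\Omega_0,\Omega_1,\dots$, each time on the complement of the earlier sets. Proposition B.6 supplies the hypothesis. Errors on the earlier sets can be subtracted, since all functions supported there are already in the closed span.

It follows that, for every Borel $g$ with $g(\delta_0)=0$, there are finitely supported measures $\tau_m$ of mass zero such that

$$
\int\frac{N_\omega}{F_\omega}\,d\tau_m\to g(\omega)\ \text{ in probability},\qquad\int y\,d\tau_m\to0.
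$$

The second limit comes from the extra points. By (6), $\int\Phi_\mu\,d\tau_m\to g(\mu^\circ)$ in probability.

Given $v$, choose a finitely supported $\tau$ of mass zero with $\int y\,d\tau=-v$. Then $\int\Phi_\mu\,d\tau$ is $v\cdot\bar\mu$ plus a function of the shape that vanishes at $\delta_0$. Subtracting this function shows that the closed span contains all of $\mathcal G$.

*Converse.* Only the cosine setting needs proof. There,

$$
W^\lambda(\mu,\theta)=1-\bar\mu\cdot\bar\theta-\sum_{i,j}\gamma^*_{ij}\,\xi_i\cdot y_j.
$$

The last term depends only on the shape and vanishes for one-word documents. Differences of distances therefore belong to $\mathcal G$. Modulo null sets, the functions $g(\mu^\circ)$ with $g(\delta_0)=0$ form a closed subspace for convergence in probability. Its sum with a finite-dimensional subspace is closed [17, Theorem 1.42]. ∎

**Proof of Corollary 3.2.** In the translation-free case, the shape map is a Borel injection on a set of full probability, and its image omits $\delta_0$. So under either hypothesis, every Borel function agrees a.s. with a member of $\mathcal G$. Given a classifier $f$, apply Theorem 3.1 with $h_l=\mathbf 1_{\{f\ne l\}}$ and $\varepsilon<1$. On the resulting event, $\theta_{f(\mu)}$ is the unique closest centroid. Taking $f$ to be a Bayes classifier gives the last assertion. ∎

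**Proof of Theorem 3.6.** Fix $\theta\in\mathcal D^L$. Approximating its atoms and weights gives $\theta^{(V)}\in\Theta_V$ whose distances to every document converge to those of $\theta$. Strict inequalities persist, so

$$
\limsup_{V\to\infty}\operatorname{err}(\theta^{(V)})\le\operatorname{err}(\theta).
$$

Moreover, $|\Theta_V|\le\binom{2V-1}{V}^L\le4^{LV}$. By Hoeffding's inequality, the probability that the training error and $\operatorname{err}$ differ by more than $\varepsilon$ somewhere on $\Theta_{V_D}$ is at most

$$
2\cdot4^{LV_D}e^{-2D\varepsilon^2}.
$$

This is summable in $D$. The Borel–Cantelli lemma gives $\limsup_D\operatorname{err}(\hat\theta_D)\le\operatorname{err}(\theta)$ a.s. Apply this to a minimizing sequence of classifiers, and then use Corollary 3.2. ∎
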